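# Minimax Rates for Order-Preserving Discriminative Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The discriminative posterior was derived from two main axioms: a posterior should be multiplicative, and it should order the parameters by their conditional fit. We determine how well a posterior can predict if only the order axiom is kept, imposed at the given sample size $n$. The setting is two-class prediction with a smooth, possibly incorrect model that has $d$ periodic parameters and probabilities bounded away from zero. At a fixed high confidence level, the best worst-case excess log-loss is of order $n^{-2/3}$ for $d=1$, $(n\log n)^{-1/2}$ for $d=2$, and $n^{-1/2}$ for $d\ge3$. The rate of the discriminative posterior can thus be improved within the axiom exactly when $d\le2$. Without the axiom, the same likelihood function gives polynomially faster rates. For failure probabilities at most $n^{-2}$ we determine these rates too, together with their dependence on the amount of unlabeled data.

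## 1 Introduction

Suppose that a model family is incorrect and the task is to predict a class $y$ from covariates $z$. Puolamäki, Salojärvi, Savia and Kaski [1] asked which distribution should then replace the Bayesian posterior. They required it to be multiplicative in the observations and to order the parameters by conditional Kullback–Leibler divergence. They arrived at the supervised, or discriminative, posterior of [2]; see also [3]. Their axioms compare single parameter values, whereas predictions are averages over the posterior. How much better could the predictions be if the axioms were relaxed?

The closest earlier results concern aggregation of a finite set of predictors. Excess risk of order $1/n$ is attainable there with high probability, by methods that use more of the data than the empirical losses [4, 5]. Exponential weights, which correspond to tempered posteriors, are optimal in expectation [8] but not in probability [6, 7, 8]. The high-temperature argument of Dai, Rigollet and Zhang [7, Proposition 2.1] uses only that the weights are monotone in the loss. It hides the best predictor among about $\sqrt n$ near copies of a worse one, and we borrow this idea. In a smooth family, however, every good parameter has a neighborhood of fairly good ones, and this limits how well it can be hidden. We are not aware of earlier work that determines the resulting rates.

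We give matching upper and lower bounds for *all* order-preserving posteriors in smooth periodic families. The lower bound holds even if the posterior is chosen with knowledge of the true distribution. With three or more parameters, nothing in the class has a better rate than the discriminative posterior. With one or two, an explicit posterior does.

We then drop the order axiom and keep only the requirement that the labeled data enter through the conditional likelihood function. For small failure probabilities we again obtain matching bounds. They also give a quantitative answer, in this setting, to the closing question of [1] on the usefulness of unlabeled samples.

## 2 Theory

### 2.1 Models and Predictions

An observation is $x=(y,z)$, where $y\in\{-1,1\}$ and $z$ belongs to a countable set. The data $D$ are $n$ independent draws from an arbitrary distribution $P$. To exclude boundary effects, the parameter $\theta$ ranges over the torus $(\mathbb R/\mathbb Z)^d$. The prior is uniform.

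Write $f_\theta(x)=p(y|z,\theta)$. For an integer $s\ge1$, the family is *$s$-smooth* if $f_\theta(x)\ge1/B$ and all partial derivatives of $f_\theta(x)$ in $\theta$ up to order $s$ are continuous and bounded by $B$. Here $B$ is any fixed number that is large enough in terms of $d$ and $s$.

A conditional distribution $q$ has risk $R(q)=-\mathrm E_P\log q(y|z)$. We abbreviate $R(f_\theta)$ to $R(\theta)$, and put
$$\mathcal E(q)=R(q)-\min_\theta R(\theta),\qquad \hat R(\theta)=-\frac1n\sum_{x\in D}\log f_\theta(x).$$
The excess risk $\mathcal E$ is the difference in the cost $K_{COND}$ of [1] between $q$ and the best model in the family. A posterior $g$ predicts with $q_g=\int f_\theta\,dg(\theta)$. The discriminative posterior has density proportional to $e^{-n\hat R}$.

For a failure probability $\delta$, let
$$L=\log(1/\delta),\qquad \eta=L/n,\qquad J=\log(1/\eta).$$
The positive constants $c,C$ depend only on $d,s,B$ and may change from line to line. **Throughout, $\delta$ and $\eta$ are smaller than suitable constants depending on $d,s,B$.** In particular $L\ge1$ and $n$ is large.

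### 2.2 The Price of the Order Depends on the Dimension

Axiom 3 of [1] is stated for very large data sets. It is used there with the empirical frequencies identified with the generating distribution [1, Eqs. (9)–(11)]. Read in this way, it says that the posterior and the conditional likelihood order the parameters identically. We impose a weak form of this at the sample size $n$, and call a density $g$ *order-preserving* if
$$\hat R(\theta_1)\ge\hat R(\theta_2)\ \Longrightarrow\ g(\theta_1)\le g(\theta_2).$$
The class contains all tempered posteriors, the uniform densities on likelihood regions, and all their mixtures, however the temperatures and weights are chosen. Define
$$\psi_1=\eta^{2/3},\qquad \psi_2=\sqrt{\eta/\log(1/\eta)},\qquad \psi_d=\sqrt\eta\quad(d\ge3).$$

**Proposition 2.1** *Let $s\ge2$.*

*(a) There is a rule giving an order-preserving posterior $g$ such that, for every $s$-smooth family and every $P$, we have $\mathcal E(q_g)\le C\psi_d$ with probability at least $1-\delta$.*

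*(b) For each $n$ and $\delta$ there are an $s$-smooth family and a distribution $P$ such that, with probability greater than $\delta$, all order-preserving posteriors simultaneously satisfy $\mathcal E(q_g)\ge c\psi_d$. The family is infinitely differentiable. For $d\ge3$ it is analytic and does not depend on $n$ or $\delta$.*

**Proposition 2.2** *Let $s\ge2$. For the discriminative posterior, the upper and lower bounds of Proposition 2.1 hold in every dimension with $\sqrt\eta$ in place of $\psi_d$.*

**Proof** The lower bounds are proved in Section 4.1, and the upper bounds in Appendices A.1 and A.2.

### 2.3 The Likelihood Contains More than its Order

Suppose that we also have $m\ge0$ unlabeled covariates, drawn from $P$ independently of each other and of $D$. A *likelihood-based predictor* is any rule, possibly randomized, that computes a conditional distribution $q$ from the function $\hat R$ and these covariates. It may know the family, $n$ and $\delta$. Its output need not be a posterior average. Define
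$$\kappa=\max\Big\{1,\frac n{m+L}\Big\}^{d/(2d+2s)}.$$

**Proposition 2.3** *Let $s\ge1$ and $\delta\le n^{-2}$.*

*(a) There is a likelihood-based posterior $g$ such that, for every $s$-smooth family and every $P$, we have $\mathcal E(q_g)\le C\kappa\eta$ with probability at least $1-\delta$.*

*(b) There is an $s$-smooth family, not depending on $n,m,\delta$, in which every likelihood-based predictor has, for some $P$, excess risk at least $c\kappa\eta$ with probability greater than $\delta$.*

**Proof** Part (b) is proved in Section 4.2, and part (a) in Appendix A.3.

For $m=0$ the rate is $\eta^{(d+2s)/(2d+2s)}$. When $s\ge2$ this is polynomially smaller than $\psi_d$, and its exponent tends to one as $s$ grows. By contrast, neither further smoothness nor unlabeled data improves the rate of order-preserving posteriors. A likelihood-based predictor reaches the rate $\eta$ exactly when $m+L$ is at least of order $n$.

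## 3 Practice

We next describe the posteriors that attain the bounds. In both, $\Lambda\ge1$ is a sufficiently large constant depending on $d,s,B$.

### 3.1 The harmonic posterior

For $d\le2$ and $s\ge2$, let
$$g(\theta)=\frac{\gamma}{\hat R(\theta)-\lambda},\qquad\gamma=\Lambda\psi_d,\tag{1}$$
where $\lambda<\min\hat R$ is chosen so that $\int g=1$. Such a $\lambda$ exists and is unique. Indeed, $\hat R$ grows at most quadratically from its minimum, and $|\theta|^{-2}$ is not integrable at zero when $d\le2$.

The density (1) is order-preserving. Given $\lambda$, it can be sampled by Metropolis–Hastings: a symmetric proposal $\theta'$ is accepted with probability $\min\{1,(\hat R(\theta)-\lambda)/(\hat R(\theta')-\lambda)\}$.

Weights of this form are known from bandit problems [9] and from regularization by reversed relative entropy [10]. Their use here is to keep mass near a parameter that trails the leader by some small $r$. That mass is governed by $\int d\theta/(r+|\theta|^2)$, which has order $r^{-1/2}$, $\log(1/r)$ and $1$ for $d=1$, $d=2$ and $d\ge3$. This is the source of the three regimes.

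### 3.2 The spanning posterior

Define
$$\rho(\theta,\theta')^2=\mathrm E_P(f_\theta-f_{\theta'})^2,\qquad Q_\epsilon(\theta,\theta')=\mathrm E_P\min\{(f_\theta-f_{\theta'})^2,\epsilon^2\}.$$
Thus $Q_1=\rho^2$. With two classes, $|f_\theta-f_{\theta'}|$ depends only on $z$. We can therefore form the corresponding average $\hat Q_\epsilon$ over the unlabeled sample, with $\hat Q_\epsilon=0$ if $m=0$. Let $\Gamma$ be the grid of mesh $1/n$ in the torus.

**Proposition 3.1** *For $0<\epsilon\le1$, every $A\subseteq\Gamma$ has a subset $T$ of size at most $C\epsilon^{-d/s}$, chosen without knowledge of $P$, such that*
$$\rho(\theta,\theta')^2\le Q_\epsilon(\theta,\theta')+C\max_{\alpha\in T}\rho(\alpha,\theta')^2\qquad\text{for all }\theta\in A,\ \theta'\in\Gamma.$$

**Proof** In Appendix A.3.

Let $\hat\theta$ minimize $\hat R$ on $\Gamma$, and put $u(\theta)=\hat R(\theta)-\hat R(\hat\theta)$ and $\mu=\max\{\eta,L/(m+L)\}$. The posterior is a sum of point masses, assigned as follows.

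1. For each integer $k\ge0$ with $\epsilon_k:=2^k\kappa^{-s/d}\le1$, let $r_k=\Lambda^22^k\kappa\eta$ and $A_k=\{\theta\in\Gamma:u(\theta)\le r_k\}$. Apply Proposition 3.1 to $A_k$ and $\epsilon_k$. Add a maximizer of $\hat Q_{\epsilon_k}(\cdot,\hat\theta)$ over $A_k$, and call the resulting set $T_k$. Give each point of $T_k$ the mass $w_k=\Lambda\eta/r_k$.
2. Give mass $1/4$ to a maximizer over $\Gamma$ of $\underline Q/8-u$. Here $\underline Q(\theta)=\frac12(\hat Q_1(\theta,\hat\theta)-C_0\mu)_+$, and $C_0$ is the constant in (16).
3. Give the remaining mass to $\hat\theta$.

Since $|T_k|\le C\kappa2^{-kd/s}$, step 1 uses mass at most $C/\Lambda\le1/4$. Hence $\hat\theta$ receives at least $1/2$.

Proposition 3.1 rests on barycentric spanners [11], which were combined with inverse-gap weights for bandits in [12]. Step 2 adapts the star and midpoint estimators [4, 13].

## 4 Examples

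### 4.1 Toy example

We prove the lower bounds of Propositions 2.1 and 2.2. The best parameter will lie in a narrow well. Any order-preserving posterior that gives the well a useful weight must also cover a large region of poor parameters.

Let $z\in\{-1,1\}$. Under $P$, let $y=z$ and $\mathrm Ez=\tau:=\sqrt\eta/3$. The model is
$$p(y=z\,|\,z,\theta)=\tfrac12\exp\big(z\Delta a(\theta)-b(\theta)\big),\qquad \tau\le\Delta\le\frac1{16d}.$$
Let $U=\{|\theta_1|<1/4\}$, where $|\cdot|$ denotes distance from zero on the torus. The functions $a,b$ will take values in $[0,1]$ and satisfy
$$a(0)=1,\quad b(0)=0,\qquad b\ge|\theta|^2/d\ \text{ on }U,\qquad a\le2d\,b\ \text{ off }U.\tag{2}$$

#### 4.1.1 Reduction to a volume condition

We have $R(0)=\log2-\tau\Delta$. For any posterior $g$, the inequality $-\log t\ge1-t$ gives
$$R(q_g)-\log2\ge\int\big[1-e^{-b}(\cosh\Delta a+\tau\sinh\Delta a)\big]dg\ge\int\Big(\frac b2-2\Delta^2a\Big)dg.$$
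By (2), therefore,
$$\mathcal E(q_g)\ge\tau\Delta+\frac14\int_{U^c}b\,dg-2\Delta^2g(U).\tag{3}$$

Let $\hat\tau$ be the sample mean of $z$. Slud's inequality [14] states that a binomial $(n,p)$ variable is at least $k$ with probability at least $1-\Phi\big((k-np)/\sqrt{np(1-p)}\big)$, for integers $np\le k\le n(1-p)$. Here $\Phi$ is the standard normal distribution function. Taking $p=(1-\tau)/2$ and $k=\lceil n(1/2+\tau/4)\rceil$ gives
$$\Pr(\hat\tau\le-\tau/2)\ge1-\Phi(\sqrt L)>\delta.$$
We work on this event. Then $V:=\hat R-\log2=b+|\hat\tau|\Delta a$ satisfies $V\ge b$ everywhere and $V\le2b$ off $U$.

Suppose that
$$W(t):=\int_{\{b\le t\}\setminus U}(b+\tau\Delta)\,d\theta\ \ge\ 8(8d)^{d/2}\Delta^2t^{d/2}\qquad\text{for }0<t\le1.\tag{4}$$
Put $F=\frac14(b+\tau\Delta)1_{U^c}-2\Delta^21_U$. By (2), the set $\{V\le2t\}\cap U$ has volume at most $\min\{1,(8dt)^{d/2}\}$. Thus (4) gives $\int_{\{V\le2t\}}F\,d\theta\ge0$ for every $t>0$. By taking limits, the same holds on every strict or non-strict sublevel set of $V$.

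If $g$ is order-preserving, every set $\{g>v\}$ is such a sublevel set. Integrating over $v$ gives $\int F\,dg\ge0$, and (3) yields
$$\mathcal E(q_g)\ge\tfrac34\tau\Delta.$$
It remains to satisfy (2) and (4) with $\tau\Delta\ge c\psi_d$.

#### 4.1.2 Three or more parameters

Take
$$a=\cos^2\pi\theta_1,\qquad b=\frac ad\sum_{i=1}^d\sin^2\pi\theta_i.\tag{5}$$
Condition (2) holds, and $a/(2d)\le b\le a$ off $U$. Since $a$ vanishes quadratically on $\theta_1=1/2$, we get $W(t)\ge ct^{3/2}$. For $d\ge3$, condition (4) therefore holds with a small constant $\Delta$.

#### 4.1.3 One or two parameters

Let $a$ be a fixed smooth function supported in $U$, with $a(0)=1$. For $|\theta_1|\le0.3$, let $b=\chi(\theta_1)\,d^{-1}\sum_i\sin^2\pi\theta_i$. Here $\chi$ is a fixed smooth cutoff that equals one on $[-1/4,1/4]$ and is supported in $(-0.3,0.3)$. Then (2) holds.

In the range $0.3<\theta_1<0.7$, fix three disjoint closed intervals, each with an affine coordinate $v\in[-1,2]$. On the $i$th interval, let $b$ be $\beta_i(v)$ times a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$. Elsewhere let $b=0$. The profiles are
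$$\beta_1=0,\qquad\beta_2=e^{-1/|v|},\qquad\beta_3=\begin{cases}\psi_1/(v^2+J^{-4}),&d=1,\\ e^{-\sqrt J}/\cosh(Jv),&d=2.\end{cases}$$
The $k$th derivative of $\beta_3$ is $O(\psi_1J^{4+2k})$ or $O(J^ke^{-\sqrt J})$, respectively. The family is therefore $s$-smooth with a bound independent of $\eta$.

The first profile contributes at least $c\tau\Delta$ to $W(t)$. The second contributes at least $ct/\log^2(e/t)$, from the set where $t/e^2\le\beta_2\le t/e$. Below, $c_0$ is a small constant chosen after these constants.

*The case $d=1$.* Take $\Delta=c_0\eta^{1/6}$, so that $\tau\Delta=c_0\psi_1/3$. Condition (4) asks for $W(t)\ge Cc_0^2\sqrt{\psi_1t}$.

- For $t\le4\psi_1$, the first profile gives $W(t)\ge cc_0\sqrt{\psi_1t}$.
- For $4\psi_1\le t\le\psi_1J^4$, put $v_0=\sqrt{\psi_1/t}$. On $[v_0,2v_0]$ we have $t/5\le\beta_3\le t$, so $W(t)\ge c\sqrt{\psi_1t}$.
- For $t\ge\psi_1J^4$, the second profile gives $W(t)\ge ct/J^2\ge c\sqrt{\psi_1t}$.

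*The case $d=2$.* Take $\Delta=c_0/\sqrt J$, so that $\tau\Delta=c_0\psi_2/3$. Condition (4) asks for $W(t)\ge Cc_0^2t/J$.

- For $t\le\eta$, the first profile suffices.
- For $\eta\le t\le e^{-\sqrt J}$, the function $\beta_3$ passes from $t$ to $t/2$ within $[0,1]$. Since $|(\log\beta_3)'|\le J$, this takes an interval of length at least $(\log2)/J$. Hence $W(t)\ge ct/J$.
- For $t\ge e^{-\sqrt J}$, the second profile gives $W(t)\ge ct/J$.

This proves Proposition 2.1(b). □

#### 4.1.4 The discriminative posterior

Use (5) in any dimension, with $\Delta=1/(16d)$. On the event above, $V\ge\tau\Delta/4$ on $U$. Also $V\le2a$ everywhere, so $\int e^{-nV}d\theta\ge cn^{-1/2}$. The discriminative posterior therefore has $g(U)\le C\sqrt n\,e^{-n\tau\Delta/4}$. This is at most $\tau$, because $n\tau\ge\sqrt n/3$. Now (3) gives $\mathcal E(q_g)\ge\tau\Delta/2$, the lower bound of Proposition 2.2. □

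### 4.2 A family whose likelihood hides the covariates

We prove Proposition 2.3(b). Fix a smooth function $\varphi$ supported in $(-1/2,1/2)^d$, with $0\le\varphi\le1$ and $\varphi(0)=1$. For every integer $l\ge1$, partition the torus into cubes of side $1/l$. To a cube $I$ with center $\theta_I$ attach the function
$$t_I(\theta)=\tfrac14l^{-s}\varphi\big(l(\theta-\theta_I)\big)$$
and two covariate values $(I,+)$ and $(I,-)$. There is one further covariate value, $0$. The family
$$p(1\,|\,(I,\pm),\theta)=\tfrac12e^{\pm t_I(\theta)},\qquad p(1\,|\,0,\theta)=\tfrac12$$
is $s$-smooth.

Take $l=\lfloor\kappa^{1/d}\rfloor$, with cubes $I_1,\dots,I_N$. Then $2^{-d}\kappa\le N=l^d\le\sqrt n$. Assume first that $N\ge18$, and set
$$\epsilon=\frac{l^{-s}}4,\qquad\tau=\frac{3\epsilon}N,\qquad v=\frac{\eta N^2}{2000\,\epsilon^2}\le\frac{L}{125(m+L)}.$$
For $j=1,\dots,N$, let $P_j$ give

- mass $v(1\pm\tau)$ to $y=1$, $z=(I_j,\pm)$;
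- mass $v/N$ to $y=-1$, $z=(I_i,\pm)$, for each $i$ and each sign;
- the remaining mass $1-4v$ to $z=0$, with a uniform label.

**Every prediction fails for some $j$.** Under $P_j$,
$$\log2-R(\theta_{I_j})=2v\tau\epsilon+\frac vN\log(5-4\cosh\epsilon)\ge\frac{3v\epsilon^2}N,$$
since $\log(5-4\cosh\epsilon)\ge-3\epsilon^2$ for $\epsilon\le1/4$. Under the average of the $P_j$, the two labels at $(I_i,\pm)$ have masses $v(1\pm\tau)/N$ and $v/N$. We bound the Kullback–Leibler divergence from the uniform label by the $\chi^2$-divergence. This shows that, under the average, every $q$ satisfies
$$\log2-R(q)\le2v\tau^2\le v\epsilon^2/N.$$
So every $q$ has excess risk at least $2v\epsilon^2/N=N\eta/1000$ under some $P_j$.

**The input can be the same for all $j$.** Couple the samples from $P_1,\dots,P_N$ so that they differ only in the cube $I_j$ attached to observations with $y=1$, $z\ne0$. Let $S$ be the sum of the signs of these observations in $D$. They contribute $-S\,t_{I_j}(\theta)/n$ to $\hat R-\log2$. If $S=0$ and all unlabeled covariates are $0$, the predictor therefore receives the same input for every $j$.

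The sum $S$ is a lazy random walk. Put $\zeta=1-2v+2v\sqrt{1-\tau^2}\ge e^{-4v\tau^2}$. A path ending at zero has $\zeta^n$ times its probability under the symmetric walk in which each of the steps $\pm1$ has probability $v\sqrt{1-\tau^2}/\zeta\le v$. That walk has a nonnegative characteristic function, so zero is its most likely endpoint. Thus $\Pr(S=0)\ge\zeta^n/(2n+1)$.

The unlabeled covariates are all $0$ with probability at least $e^{-8vm}$, and $4nv\tau^2+8vm\le L/8$. Hence for some $j$ the predictor fails under $P_j$ with probability at least
$$\frac{e^{-L/8}}{(2n+1)N}\ge\frac{\delta^{7/8}}3>\delta,$$
where we used $\delta\le n^{-2}$.

**The case $N<18$.** Now $\kappa\le C$, and a lower bound $c\eta$ suffices. Let $I$ be the cube of side one. Give $z=(I,+)$ probability $\eta/8$ and $z=0$ the rest. Generate the labels from a model with $t_I=0$ or from one with $t_I=1/4$. Every $q$ has excess risk at least $c\eta$ under one of these two distributions. The unlabeled samples have the same law under both, and $D$ avoids $(I,+)$ with probability at least $e^{-L/4}$. One of the two failure probabilities is therefore at least $e^{-L/4}/2>\delta$. □

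## 5 Discussion

For worst-case prediction in smooth periodic families, the order axiom is the main obstacle to improving the discriminative posterior. Giving up multiplicativity alone gains a power of $n$ with one parameter, a factor $\sqrt{\log n}$ with two, and at most a constant with more. Giving up the order as well gains a power of $n$ in every dimension.

Unlabeled data help because they estimate distances between models, which the likelihood may not reveal. The proof of Proposition 2.3(a) does not use independence between the two samples. The training covariates, if they have been kept, can thus serve as an unlabeled sample with $m=n$.

The results concern deviations. Since the excess risk of an average can be negative, they are compatible with fast rates in expectation [8]. Proposition 2.1(b) does not cover rules that respect the order only in the limit $n\to\infty$. We have not determined the rates for parameter spaces with a boundary when $d\le2$, or the exact likelihood-based rate for fixed $\delta$.

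## A Appendix: Proofs

In this appendix, the constants $c,C$ do not depend on $\Lambda$.

### A.1 Three inequalities, and the rate of the discriminative posterior

The function $-\log$ has second derivative at least one on $(0,1]$. Hence, for every posterior,
$$R(q_g)\le\int R\,dg-\frac14\iint\rho(\theta,\theta')^2\,dg(\theta)\,dg(\theta').\tag{6}$$

Put $\xi=R-\hat R$. We have $|\log f_\theta-\log f_{\theta'}|\le B|f_\theta-f_{\theta'}|$. For fixed $\theta,\theta'$, Bernstein's inequality [15] therefore gives, with probability at least $1-2e^{-nt}$,
$$|\xi(\theta)-\xi(\theta')|\le C\big(\rho(\theta,\theta')\sqrt t+t\big).\tag{7}$$
By Minkowski's inequality, (7) also holds for a fixed average of such differences, with the average of the distances on the right.

If $s\ge2$, the functions $\nabla\log f_\theta(x)$ are bounded and Lipschitz in $\theta$, uniformly in $x$. Their covering numbers at scale $t$ are at most $(C/t)^d$, so Dudley's entropy bound gives $\mathrm E\sup|\nabla\xi|\le C/\sqrt n$. By the bounded differences inequality [15], with probability at least $1-\delta/2$,
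$$\sup_\theta|\nabla\xi(\theta)|\le C\sqrt\eta.\tag{8}$$

The discriminative posterior minimizes $\int\hat R\,dg+\mathrm{KL}(g\,\|\,\text{prior})/n$. Comparing it with the uniform density on a ball of radius $1/n$ around a minimizer of $\hat R$ gives $\int\hat R\,dg\le\min\hat R+C(\log n)/n$. Together with (6) and (8), this gives $\mathcal E(q_g)\le C\sqrt\eta$. This completes the proof of Proposition 2.2, and of Proposition 2.1(a) for $d\ge3$. □

### A.2 The harmonic posterior attains $\psi_1$ and $\psi_2$

**Proposition A.1** *For $d\le2$ and $s\ge2$, the posterior (1) satisfies $\mathcal E(q_g)\le5\gamma$ with probability at least $1-\delta$.*

**Proof** Let $\theta^*$ minimize $R$. In this proof, write
$$u=\hat R-\lambda>0,\qquad\mathcal E(\theta)=R(\theta)-R(\theta^*),\qquad G(\theta)=\int\rho(\theta,\theta')^2\,dg(\theta').$$
We show that, with probability at least $1-\delta$,
$$\mathcal E(\theta)\le\gamma+4u(\theta)+G(\theta)/4\qquad\text{for all }\theta.\tag{9}$$
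Since $\int u\,dg=\gamma$, the proposition then follows from (6).

**The event.** Put $\omega=\eta^{1/5}$. For $k\ge1$, let $\mathcal N_k$ be a maximal $\omega$-separated subset of $\{\mathcal E\le2^k\gamma\}$ that contains $\theta^*$. These sets do not depend on the data. Put $\nu_k=1+\log|\mathcal N_k|\le CJ$, and let $\mathrm{av}_\alpha$ denote the average over $\alpha\in\mathcal N_k$.

By (7) and a union bound, with probability at least $1-\delta$ we have (8) and, for all $k$ and all $\alpha,\alpha'\in\mathcal N_k$,
$$|\xi(\alpha)-\xi(\alpha')|\le C\big(\rho(\alpha,\alpha')\sqrt{k\nu_k\eta}+k\nu_k\eta\big),\tag{10}$$
$$|\mathrm{av}_\alpha\,\xi(\alpha)-\xi(\theta^*)|\le C\big(\mathrm{av}_\alpha\,\rho(\alpha,\theta^*)\sqrt{k\eta}+k\eta\big).\tag{11}$$

Fix $\theta$. We may assume $\mathcal E(\theta)>\max\{\gamma,4u(\theta)\}$, since otherwise (9) holds. Choose $k\ge1$ so that $r=2^k\gamma$ satisfies $r/2<\mathcal E(\theta)\le r$. It suffices to show that $G(\theta)\ge4r$. Write $N=|\mathcal N_k|$, $\nu=\nu_k$ and $\rho_\alpha=\rho(\theta,\alpha)$.

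**Some good parameters are far from $\theta$.** By the definitions,
$$X:=\xi(\theta)-\xi(\theta^*)=u(\theta^*)+\mathcal E(\theta)-u(\theta)\ge u(\theta^*)+3r/8.$$
By (8), $r\le C\sqrt\eta$. Also $r\ge\gamma\ge\eta^{2/3}$, so $k\le CJ$. In the same way, for $\alpha\in\mathcal N_k$,
$$u(\alpha)\le r+\xi(\theta)-\xi(\alpha)\le C\sqrt\eta.\tag{12}$$

Some point of $\mathcal N_k$ lies within $\omega$ of $\theta$. Replacing $\theta$ by that point changes $\xi$ by at most $C\omega\sqrt\eta$, and changes $\rho$-distances by at most $C\omega$. Since $\omega J\sqrt\eta+J^2\eta=o(\eta^{2/3})$, inequality (10) gives
$$|\xi(\theta)-\xi(\alpha)|\le C\rho_\alpha\sqrt{k\nu\eta}+r/16.\tag{13}$$
Average (13) over $\alpha$, add (11), and use $\rho(\alpha,\theta^*)\le\rho_\alpha+\rho_{\theta^*}$. The result is
$$X\le C\rho_{\theta^*}\sqrt{k\eta}+C\,\mathrm{av}_\alpha\,\rho_\alpha\sqrt{k\nu\eta}+r/8.$$
As $r/8\le X/3$, at least one of the following holds:
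$$\text{(i)}\ \ \rho_{\theta^*}\ge\frac{cX}{\sqrt{k\eta}};\qquad\qquad\text{(ii)}\ \ \mathrm{av}_\alpha\,\rho_\alpha\ge2\sigma,\ \text{ where }\sigma=\frac{cr}{\sqrt{k\nu\eta}}.$$

**Every good parameter carries mass.** The open balls of radius $\omega/2$ around the points of $\mathcal N_k$ are disjoint. The Hessian of $u$ is bounded, so $u(\alpha+h)+u(\alpha-h)\le2u(\alpha)+C|h|^2$. Since $u>0$ on the whole torus,
$$u(\alpha+h)\le2u(\alpha)+C|h|^2.$$
By (12), $u(\alpha)\le C\eta^{1/10}\omega^2$. Integrating (1), the ball around $\alpha$ has mass at least $c\gamma/\sqrt{u(\alpha)}$ if $d=1$, and at least $c\gamma J$ if $d=2$. In both cases, by the choice of $\gamma$, its mass is at least
$$\frac{c\Lambda\eta}{\sqrt{\gamma v}}\qquad\text{for every }v\ge\max\{u(\alpha),\gamma\}.\tag{14}$$

The threshold in (i) and the number $\sigma$ are both at least $c\eta^{1/6}/J$, which is much larger than $\omega$. If $\rho_\alpha$ reaches either of them, then $\rho(\theta,\cdot)\ge\rho_\alpha/2$ on the ball around $\alpha$.

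**Conclusion.** In case (i), use (14) with $\alpha=\theta^*$ and $v=2X$:
$$G(\theta)\ge c\,\frac{X^2}{k\eta}\cdot\frac{\Lambda\eta}{\sqrt{\gamma X}}\ge c\Lambda r\,\frac{2^{k/2}}k.$$

In case (ii), consider the points with $\rho_\alpha\ge\sigma$. Their distances $\rho_\alpha$ sum to at least $N\sigma$. By (12) and (13), we may take $v=Cr\rho_\alpha/\sigma$ for each of them. Using $N\ge\nu$,
$$G(\theta)\ge\frac{c\Lambda\eta}{\sqrt{\gamma r}}\sum_{\rho_\alpha\ge\sigma}\rho_\alpha^{3/2}\sigma^{1/2}\ge\frac{c\Lambda\eta N\sigma^2}{\sqrt{\gamma r}}\ge c\Lambda r\,\frac{2^{k/2}}k.$$

For large $\Lambda$ both bounds are at least $4r$, which proves (9). □

### A.3 The spanning posterior attains $\kappa\eta$

**Proof of Proposition 3.1** Let $d_0$ be the number of monomials of degree less than $s$ in $d$ variables. By Taylor's theorem, the torus can be cut into at most $C\epsilon^{-d/s}$ cubes with the following property. On each cube, every function $\theta\mapsto f_\theta(x)$ is within $\epsilon/(2d_0+2)$ of a polynomial of degree less than $s$.

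In a given cube, let $\phi(\theta)$ be the vector of these monomials. Among the vectors $\phi(\alpha)$, with $\alpha$ in $A$ and in the cube, choose a basis of their span that has maximal volume. Let $T$ consist of the points chosen in all cubes. By Cramer's rule, every $\theta\in A$ satisfies $\phi(\theta)=\sum_\alpha c_\alpha\phi(\alpha)$ with $|c_\alpha|\le1$. The sum is over the at most $d_0$ points chosen in the cube of $\theta$.

Fix $x$ and $\theta'$, and put $F(\theta)=f_\theta(x)-f_{\theta'}(x)$. The polynomial approximation gives $|F(\theta)|\le\sum_\alpha|F(\alpha)|+\epsilon/2$. Considering separately whether $|F(\theta)|\le\epsilon$, we obtain
$$F(\theta)^2\le\min\{F(\theta)^2,\epsilon^2\}+4d_0\sum_\alpha F(\alpha)^2.$$
Taking expectations over $x$ proves the claim. □

**Proof of Proposition 2.3(a)** We use the notation of Section 3.2. There are $n^{2d}$ pairs of grid points and $O(\log n)$ values $\epsilon_k$, while $L\ge2\log n$. By (7) and a union bound, with probability at least $1-\delta/2$,
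$$|\xi(\theta)-\xi(\theta')|\le C\big(\rho(\theta,\theta')\sqrt\eta+\eta\big)\qquad\text{for all }\theta,\theta'\in\Gamma.\tag{15}$$
With the same probability, for all pairs of grid points and all $\epsilon\in\{\epsilon_k\}\cup\{1\}$,
$$\hat Q_\epsilon\le2Q_\epsilon+C_0\epsilon^2\mu,\qquad Q_\epsilon\le2\hat Q_\epsilon+C_0\epsilon^2\mu.\tag{16}$$
For $m\le L$ this is trivial with $C_0\ge2$. For $m>L$ it is Bernstein's inequality for variables in $[0,\epsilon^2]$. Assume (15) and (16).

Let $\theta^*$ minimize $R$ on $\Gamma$. Its excess risk is at most $C/n$. Write $\rho_\theta=\rho(\theta,\hat\theta)$, and put
$$\sigma_k=\max_{\alpha\in T_k}\rho_\alpha,\qquad H=\max_\Gamma\,(\underline Q/8-u)\ge0.$$
By (16), $\underline Q(\theta)\le\rho_\theta^2\le4\underline Q(\theta)+3C_0\mu$.

Since $\hat\theta$ has mass at least $1/2$, the double integral in (6) is at least $\int\rho_\theta^2\,dg$. By (15), $R(\theta)\le R(\hat\theta)+u(\theta)+\rho_\theta^2/8+C\eta$. Therefore
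$$R(q_g)\le R(\hat\theta)+\int\big(u(\theta)-\rho_\theta^2/8\big)\,dg+C\eta.$$
The mass from step 2 contributes at most $-H/4$ to the integral. The masses from step 1 contribute at most $\sum_k|T_k|\Lambda\eta-\sum_kw_k\sigma_k^2/8$. Applying (15) to $\hat\theta$ and $\theta^*$ now gives
$$R(q_g)-R(\theta^*)\le C\Lambda\kappa\eta+\Big[C_1\rho_{\theta^*}\sqrt\eta-u(\theta^*)-\frac H4-\frac18\sum_kw_k\sigma_k^2\Big],\tag{17}$$
with $C_1$ independent of $\Lambda$. We show that the bracket is at most $r_0/2$. Note that $\epsilon_k\sqrt{\mu\eta}=r_k/\Lambda^2$.

Suppose first that $\theta^*\in A_k$ for some $k$, and take the least such $k$. Then $r_k\le r_0+2u(\theta^*)$. The set $T_k$ contains a maximizer of $\hat Q_{\epsilon_k}(\cdot,\hat\theta)$ over $A_k$, so (16) gives
$$Q_{\epsilon_k}(\theta^*,\hat\theta)\le4\sigma_k^2+3C_0\epsilon_k^2\mu.$$
By Proposition 3.1, $\rho_{\theta^*}\le C(\sigma_k+\epsilon_k\sqrt\mu)$. For large $\Lambda$ it follows that
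$$C_1\rho_{\theta^*}\sqrt\eta\le\frac{w_k\sigma_k^2}8+\frac{C\eta}{w_k}+\frac{Cr_k}{\Lambda^2}\le\frac{w_k\sigma_k^2}8+\frac{r_k}2.$$
The bracket is thus at most $r_k/2-u(\theta^*)\le r_0/2$.

Suppose next that $\theta^*$ lies in no $A_k$. The last $\epsilon_k$ exceeds $1/2$, so $u(\theta^*)>\Lambda^2\sqrt{\mu\eta}/2$. Using $\mu\ge\eta$,
$$C_1\rho_{\theta^*}\sqrt\eta\le\frac{\underline Q(\theta^*)}{32}+C\sqrt{\mu\eta}\le\frac H4+\frac{u(\theta^*)}4+C\sqrt{\mu\eta}.$$
For large $\Lambda$ the bracket is then negative.

In both cases (17) gives $\mathcal E(q_g)\le C\Lambda^2\kappa\eta$, as required. □
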